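# A Threshold for Randomization in Online Failure-Aware Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A live streaming platform recommends influencers to advertisers as they arrive, and never sees which negotiations succeed. For this failure-aware assignment problem, Chen et al. proved that the best deterministic competitive ratio is $1/2$. Their hard instance uses negotiations that are certain to succeed. We ask what happens when the success probabilities are arbitrary but have a known upper bound $p$.

We determine the optimal deterministic ratio for every $p$, every capacity and every number of recommendations, measured against the best offline assignment. In the worst case over capacities, we find a sharp threshold $p^*\in(1/8,1/7)$. For $p\le p^*$, a deterministic algorithm attains exactly $1-1/e$, and no randomized algorithm does better. For $p^*<p<1$, randomized algorithms are strictly better than deterministic ones. The optimal randomized ratio remains $1-1/e$ for all $p\le1/5$.

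## 1 INTRODUCTION

Advertisers in live streaming markets sell through influencers, and each influencer can take only a limited number of contracts. When an advertiser arrives, the platform recommends a few influencers. The negotiations are slow, so the platform must serve later advertisers without knowing who is already booked. Chen et al. [2022] modeled this as *failure-aware assignment*. They showed that a greedy algorithm has the optimal deterministic ratio $1/2$. They obtained $1-1/e$ with a randomized algorithm when capacities are equal and every probability is $0$ or one fixed value.

In their deterministic hard instance, one recommendation is certain to fill an influencer. When failure is likely, nobody knows which recommendation will fill her, and this limits the offline optimum as well. We ask whether this uncertainty can replace the algorithm's own randomness, and how much of it is needed. We let the probabilities vary freely in $[0,p]$, where the platform knows $p$.

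In Section 3, we find the optimal deterministic ratio $\Gamma(p,c)$ for every bound $p$ and capacity $c$. It is given by a one-dimensional recursion and does not depend on the number of recommendations per advertiser.

In Section 4, we show that $\Gamma(p,c)\ge1-1/e$ holds for all capacities exactly when $p\le p^*$, where $1/8<p^*<1/7$. In this range, $1-1/e$ is the optimal worst-case ratio over capacities even for randomized algorithms. For larger $p<1$, a deterministic algorithm still attains $1-1/e$ if all capacities are at least $500p^2/(1-p)$.

In Section 5, we prove that randomness strictly improves the worst-case ratio for every $p\in(p^*,1)$. We also give a randomized algorithm with the optimal ratio $1-1/e$ for $p\le1/5$ and arbitrary capacities.

### 1.1 RELATED WORKS

Online bipartite matching has optimal randomized ratio $1-1/e$ [Karp et al., 1990]. With capacity $c$, the optimal deterministic ratio is $1-(1+1/c)^{-c}$ [Kalyanasundaram and Pruhs, 2000], which is below $1-1/e$ for every $c$. For AdWords, $1-1/e$ is the limit as bids become small [Mehta et al., 2007]. Our bounds reach $1-1/e$ exactly, without taking a limit in the probabilities or capacities.

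The closest technique is that of Devanur and Jain [2012], who characterize optimal ratios for divisible items with concave returns by differential equations. Our recursion is a discrete analogue, and our randomized algorithm rounds a fractional algorithm of their type. Aouad and Saban [2023] use related balancing rules to exceed $1-1/e$ in some two-sided assortment models. Deo-Campo Vuong [2026] proves that balancing loads is minimax optimal among deterministic algorithms for symmetric concave objectives. This covers equal capacities with probabilities in $\{0,p\}$. Our hard instances have the nested form used there and by Kalyanasundaram and Pruhs.

In online matching with stochastic rewards, outcomes are revealed and the benchmark is stronger than ours. There, algorithms that ignore outcomes cannot beat $1/2$ at unit capacity, even with vanishing probabilities [Mehta and Panigrahi, 2012; Udwani, 2026]. They do approach $1-1/e$ as capacities grow [Udwani, 2024]. We borrow Mehta and Panigrahi's view of a node as having a random budget. Our thinning step is in the spirit of Udwani's reductions from stochastic to deterministic outcomes.

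## 2 PROBLEM FORMULATION

There are $n$ nodes with known integer capacities $c_j\ge1$. Arrival $i$ reveals probabilities $p_{i1},\dots,p_{in}$ and must immediately be assigned $s$ distinct nodes. Let $x_{ij}\in\{0,1\}$ record the assignment, and let $P_{ij}$ be independent Bernoulli variables with means $p_{ij}$. They are never observed. The objective is

$$\sum_j\mathbb E\min\Big\{\sum_i x_{ij}P_{ij},\,c_j\Big\}.$$

Each node comes with a known bound $\bar p_j\in(0,1]$ such that $p_{ij}\le\bar p_j$ for all $i$. We call $(\bar p_j,c_j)$ its *type*.

For a type $(p,c)$, let $T$ be the position of the $c$-th success in independent trials of probability $p$. Put

$$\mu=\mathbb ET=c/p,\qquad v(x)=\mathbb E\min\{x,T\},\qquad d_k=v(k+1)-v(k)=\Pr[T>k].$$

The function $v$ is concave and nondecreasing. Counting trial by trial gives $\mathbb E\min\{\mathrm{Bin}(k,p),c\}=p\,v(k)$.

Write $P_{ij}$ as a product of independent Bernoulli variables $B_{ij}$ and $P'_{ij}$ with means $p_{ij}/\bar p_j$ and $\bar p_j$. The objective becomes

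$$\sum_j\bar p_j\,\mathbb E\,v_j(N_j),\qquad\text{where }N_j=\sum_i x_{ij}B_{ij}.\tag{1}$$

We call $N_j$ the *thinned load* of node $j$.

**Example 1.** *A node of type $(1/2,1)$ is assigned to arrivals with probabilities $1/2$ and $1/4$. Its thinned load is $1$ or $2$ with equal probability. Since $v(1)=1$ and $v(2)=3/2$, its value is $\frac12\cdot\frac54=\frac58$.*

**Measurement** As in Chen et al. [2022], OPT is the largest objective value of any assignment, and the adversary is oblivious. The competitive ratio is the infimum of ALG/OPT over instances. Let $D(p)$ and $R(p)$ be the best deterministic and randomized ratios when all probabilities are at most $p$ and capacities are arbitrary. All results hold for every fixed $s\ge1$.

## 3 DETERMINISTIC ALGORITHM

Our algorithm prices each node according to its thinned load. A *$\lambda$-certificate* for a type is a nonincreasing sequence $u_0,u_1,\ldots\ge0$, with partial sums $\sigma_k=\sum_{t<k}u_t$, such that

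$$v(l)-lu_k+\sigma_k\le\lambda v(k)\qquad\text{for all integers }k,l\ge0.\tag{2}$$

For example, $u_k=d_k$ is a $2$-certificate by concavity. It yields the greedy algorithm.

To find the best certificate, define $h(a)=\sup_{l\ge1}(v(l)-a)/l$ over integers $l$. This function is convex, nonincreasing and $1$-Lipschitz, and it vanishes for $a\ge\mu$. For $a<\mu$ it is positive and the supremum is attained. Consider the recursion

$$a_0=0,\qquad a_{k+1}=a_k+\lambda d_k-h(a_k).\tag{3}$$

**Lemma 1.** *A $\lambda$-certificate exists if and only if every $a_k$ is nonnegative. In that case $a_k$ is nondecreasing and $u_k=h(a_k)$ is a $\lambda$-certificate.*

*Proof.* Given a certificate, put $a'_k=\lambda v(k)-\sigma_k$. Condition (2) says that $a'_k\ge0$ and $u_k\ge h(a'_k)$. Since $a-h(a)$ is increasing, induction gives $a_k\ge a'_k\ge0$.

Conversely, suppose all $a_k\ge0$. If some increment in (3) were negative, no later increment would be larger, because $d_k$ and $h$ are nonincreasing. Then $a_k\to-\infty$, a contradiction. So $u_k=h(a_k)$ is nonincreasing, and (2) follows from $a_k=\lambda v(k)-\sigma_k$. □

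Each $a_k$ is continuous in $\lambda$, so there is a least $\lambda$ with a certificate. **We define $\Gamma(p,c)$ as its reciprocal.**

---
**Algorithm 1** PRICE

Fix a $\lambda$-certificate $u^j$ for each node $j$. When arrival $i$ comes:

1. From the current distribution of $N_j$, compute $w_{ij}=p_{ij}\,\mathbb E\,u^j_{N_j}$.
2. Assign the $s$ nodes with the largest $w_{ij}$, and update their distributions.
---

The algorithm never samples the $B_{ij}$, so it is deterministic.

**Theorem 1.** *PRICE is $1/\lambda$-competitive. In particular, it attains the ratio $\min_j\Gamma(\bar p_j,c_j)$.*

*Proof.* Assigning $j$ to $i$ increases $\Phi=\sum_j\bar p_j\mathbb E\sigma^j_{N_j}$ by exactly $w_{ij}$. The total increase at arrival $i$ is therefore at least the sum of $w_{ij}$ over the $s$ nodes of an optimal assignment.

Let $N_j$ now denote the final thinned load, and let $N_j^*$ be an independent copy of the optimal assignment's thinned load. Prices only decrease, so

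$$\Phi\ge\sum_j\bar p_j\,\mathbb E[N_j^*]\,\mathbb E[u^j_{N_j}].$$

Apply (2) with $k=N_j$ and $l=N_j^*$, take expectations, and sum with weights $\bar p_j$. By (1), $\mathrm{OPT}\le\lambda\,\mathrm{ALG}$. □

The next theorem shows that the recursion also describes the worst instance.

**Theorem 2.** *No deterministic algorithm has a ratio above $\Gamma(p,c)$, even if all capacities equal $c$ and all probabilities lie in $\{0,p\}$.*

*Proof.* Take $0<\lambda<1/\Gamma(p,c)$, and let $K$ be the first index with $a_K<0$. For $k<K$ we have $a_k<\mu$, since otherwise the sequence would never decrease again. Let $l_k\ge1$ attain $u_k=h(a_k)$, and put $l_K=0$. Then

$$v(l_k)-l_ku_k+\sigma_k=\lambda v(k)\quad(k<K),\qquad\sigma_K>\lambda v(K).$$

Choose positive integers $n_0,\dots,n_K$ with $n_{k+1}=n_kl_k/(l_k+1)$, and put $n_{K+1}=0$. Let $r_k=n_k-n_{k+1}$, so that $r_kl_k=n_{k+1}$. Since $\sum_kr_k\sigma_k=\sum_{k<K}n_{k+1}u_k$, summing the relations above with weights $r_k$ gives

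$$\sum_kr_kv(l_k)>\lambda\sum_kr_kv(k).\tag{4}$$

Start with $sn_0$ active nodes. In phase $k=0,\dots,K$, send $n_{k+1}$ arrivals that have probability $p$ at active nodes and $0$ elsewhere. The load of a node counts its assignments of positive probability. After the phase, retire the $sr_k$ least loaded active nodes and call them group $k$. As the algorithm is deterministic, this instance can be fixed in advance.

Offline, split group $k$ into $r_k$ blocks of $s$ nodes and give each block $l_k$ arrivals of phase $k$. Hence $\mathrm{OPT}\ge ps\sum_kr_kv(l_k)$.

For the algorithm, let $e_k$ be the total load of group $k$ minus $sr_kk$. We claim that $e_0+\dots+e_k\le0$ for every $k$. If all nodes in group $k$ have load at most $k$, this follows by induction. Otherwise every surviving node has load at least $k+1$. The total load through phase $k$ is at most

$$s\sum_{t\le k}n_{t+1}=s\sum_{t\le k}r_tt+s(k+1)n_{k+1},$$

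and subtracting the survivors' loads proves the claim.

Concavity gives $v(x)\le v(k)+d_k(x-k)$. Summation by parts gives $\sum_kd_ke_k\le0$. Thus $\mathrm{ALG}\le ps\sum_kr_kv(k)$, and (4) yields $\mathrm{ALG}<\mathrm{OPT}/\lambda$. □

**Example 2.** *For $p=1$, we have $h(a)=1-a/c$ on $[0,c]$, and $d_k=0$ for $k\ge c$. The recursion stays nonnegative exactly when $a_c\ge c$, that is, when $(\lambda-1)((1+1/c)^c-1)\ge1$. So $\Gamma(1,c)=1-(1+1/c)^{-c}$, the ratio of Kalyanasundaram and Pruhs, now for arbitrary probabilities.*

Theorems 1 and 2 give $D(p)=\inf_c\Gamma(p,c)$. They also give the first inequality in

$$\Gamma(p,c)\ge\Gamma(p',c)\ge(p/p')\,\Gamma(p,c)\qquad(p\le p').\tag{5}$$

For the second, note that $v_{p'}\le v_p\le(p'/p)v_{p'}$ on the integers. A $\lambda$-certificate for $p$ is therefore a $(\lambda p'/p)$-certificate for $p'$. In particular, $\Gamma$ is continuous and nonincreasing in $p$.

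## 4 REACHING $1-1/e$ WITHOUT RANDOMNESS

Put $\Lambda=e/(e-1)=1.58197\ldots$ and define

$$p^*=\max\{p:\Gamma(p,1)\ge1-1/e\}.$$

We first locate $p^*$, and then show that larger capacities are not the bottleneck there.

**Lemma 2.** $1/8<p^*<1/7$.

*Proof.* For $c=1$, we have $v(k)=(1-(1-p)^k)/p$. Both lists below are in thousandths and start at $k=0$.

Take $p=1/7$ and $\lambda=1.582>\Lambda$. Computing $h(\lambda v(k)-\sigma_k)$ successively, and rounding down at each step, gives

$$1000,669,498,383,301,240,193,156,127,104,85,70,58,49,41,34,29,24,21.$$

By induction, every $\lambda$-certificate dominates this list, whose sum is $4.082$. But letting $k\to\infty$ and then $l\to\infty$ in (2) gives $\sigma_\infty\le(\lambda-1)\mu=4.074$. So there is no certificate.

Take $p=1/8$ and $\lambda=1.5819<\Lambda$. Rounding up at each step gives

$$1000,687,524,414,332,269,220,181,150,124,103,86,72,60,$$

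which satisfies (2) for $k\le13$. Continue with $u_{13+i}=(7/8)^iu_{13}$. Then $\sigma_\infty=4.642<(\lambda-1)\mu$. Inequality (2) at $k=13+i$ is a convex combination, with weight $(7/8)^i$, of its instance at $k=13$ and the valid inequality $v(l)+\sigma_\infty\le\lambda\mu$. So this is a certificate. The lemma now follows from (5). □

**Theorem 3.** *We have $\Gamma(p,c)\ge1-1/e$ in each of the following cases:*

*(a) $c\ge2$ and $p\le1/5$;*

*(b) $c(1-p)\ge500p^2$.*

The difficulty is to treat infinitely many capacities while the slack tends to zero. We pass to continuous prices, whose slack survives enlarging $T$, and pay for discreteness only once.

For this proof, allow $T$ to be any positive random variable with finite mean. Let $Q_T$ be its quantile function, and put $v_T(x)=\mathbb E\min\{x,T\}$ and $L_T(w)=\int_0^wQ_T$. The function $L_T$ is convex, and

$$L_T(w)=\sup_{l\ge0}\big(v_T(l)-l(1-w)\big).\tag{6}$$

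Indeed, bound $\min\{l,Q_T\}$ by $Q_T$ below $w$ and by $l$ above $w$. Equality holds at $l=Q_T(w)$.

A *schedule* is a continuous, strictly increasing map $z:[0,1)\to[0,\infty)$ with $z(0)\le1/2$. Think of $z(w)$ as the load at which the price falls to $1-w$. Define

$$C_z(w)=\int_0^wz+(1-w)z(w),\qquad\delta(z)=\int_0^1(1/2-z)^+,$$
$$F_{T,z}(w)=\Lambda v_T(z(w))-L_T(w)-C_z(w).$$

We say that $T$ *has margin $\eta$* if some schedule satisfies $F_{T,z}(w)\ge w/2+\delta(z)+\eta$ for all $w$.

**Lemma 3.** *If $T$ is integer valued and has margin $0$, then $v_T$ has a $\Lambda$-certificate.*

*Proof.* Let $Z$ have quantile function $z$. Put $W(x)=\Pr[Z\le x]$ and $U(x)=\mathbb E\min\{Z,x\}=\int_0^x(1-W)$. For all $x\ge1/2$, the hypothesis gives

$$L_T(W(x))+W(x)/2+U(x)+\delta(z)\le\Lambda v_T(x).\tag{7}$$

For $x\ge\sup z$, this follows by letting $w\to1$.

Set $u_0=1$ and $u_k=\int_{k-1/2}^{k+1/2}(1-W)$ for $k\ge1$. Inequality (2) is immediate for $k=0$. For $k\ge1$, the identity $U(1/2)=1/2-\delta(z)$ gives

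$$\sigma_k=U(k-1/2)+1/2+\delta(z).$$

Now integrate (7) over $[k-1/2,k+1/2]$. By (6), the first term contributes at least $v_T(l)-lu_k$. The second contributes $(1-u_k)/2$. By concavity, the third contributes at least $U(k-1/2)+u_k/2$, and the right side contributes at most $\Lambda v_T(k)$. This proves (2). □

**Lemma 4.** *Suppose $Q_T=Q_{T'}+Q_{T''}$ for positive random variables $T',T''$. If $T'$ has margin $\eta$, then so does $T$.*

*Proof.* Let $X\in[0,1]$ be independent of $T''$, with distribution function $(e^x-1)/(e-1)$. Direct integration shows that for $t>0$ and $x\ge0$,

$$t\Pr[tX\le x]+\mathbb E\min\{tX,x\}=\Lambda\min\{t,x\}.\tag{8}$$

The variable $T''X$ has a positive density on $(0,\operatorname{ess\,sup}T'')$. Its quantile function $z''$ is therefore a schedule with $z''(0)=0$. The event $A=\{T''X\le z''(w)\}$ has probability $w$, so $\mathbb E[T''\mathbf 1_A]\ge L_{T''}(w)$. Averaging (8) over $t=T''$ at $x=z''(w)$ gives $F_{T'',z''}\ge0$.

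Let $z'$ be the schedule for $T'$, and put $z=z'+z''$. The terms $L$ and $C$ add. Coupling the variables through their quantiles gives $v_T(x'+x'')\ge v_{T'}(x')+v_{T''}(x'')$. Hence $F_{T,z}\ge F_{T',z'}$, while $\delta(z)\le\delta(z')$. □

*Proof of Theorem 3(a).* By (5), we may take $p=1/5$. First let $c=2$. At integers, $v(k)=10-(10+5k/4)(4/5)^k$, and $v$ is linear between them. Let $z$ be the piecewise linear schedule through the following points. Values of $L$ come from (6) and are rounded up, and the last column is rounded down.

| $w$ | $z(w)$ | $L(w)$ | $C_z(w)$ | $F(w)-w/2$ |
|---|---|---|---|---|
| 0 | 1/8 | 0 | 0.125 | 0.072 |
| 0.160 | 1 | 0.4960 | 0.93 | 0.075 |
| 0.305 | 2 | 1.2425 | 1.6975 | 0.071 |
| 0.428 | 3 | 2.0686 | 2.331 | 0.069 |
| 0.615 | 5 | 3.7341 | 3.288 | 0.066 |
| 0.744 | 7 | 5.2289 | 3.929 | 0.069 |
| 0.863 | 10 | 6.9674 | 4.5185 | 0.080 |
| 0.942 | 14 | 8.4477 | 4.9085 | 0.079 |
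| 0.985 | 20 | 9.4935 | 5.1275 | 0.067 |
| 0.998 | 28 | 9.9123 | 5.1955 | 0.075 |
| 1 | 40 | 10 | 5.2075 | 0.099 |

On each piece, $\Lambda v(z(w))-L(w)-w/2$ is concave. Also, $C_z$ is quadratic and exceeds its chord by at most $\Delta z\,\Delta w/8\le0.05$. Thus $F(w)-w/2\ge0.016$ everywhere. Since $\delta(z)=9/700<0.016$, the variable $T_2$ for capacity $2$ has margin $0$.

By Lemmas 4 and 3, $T_2+t$ has a $\Lambda$-certificate for every integer $t\ge0$. For $c>2$, we have $T=T_2+S$ with $S$ independent of $T_2$. Condition (2) is linear in the pair $(v,u)$, so averaging these certificates over $t=S$ gives one for $T$. □

*Proof of Theorem 3(b).* For $c=1$, the hypothesis implies $p<1/8$ and Lemma 2 applies. Let $c\ge2$ and put $\tau^2=c(1-p)/p^2\ge500$. On $[-\pi,\pi]$,

$$|\mathbb Ee^{i\theta T}|=\Big(1+\frac{4(1-p)}{p^2}\sin^2\frac\theta2\Big)^{-c/2}\le\Big(1+\frac{2\tau^2\theta^2}{\pi^2}\Big)^{-1}.$$

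Fourier inversion gives $\Pr[T=k]\le\pi/(2\sqrt2\,\tau)<1/20$ for all $k$.

Add to $T$ an independent uniform variable on $[-1/2,1/2]$, and call the sum $T^\circ$. Jensen's inequality gives $v_T\ge v_{T^\circ}$. On the quantile interval of each atom of $T$, the difference $Q_T-Q_{T^\circ}$ falls linearly from $1/2$ to $-1/2$. Hence $L_T\le L_{T^\circ}+1/160$. Moreover, $Q_{T^\circ}(w)-20w$ is positive and nondecreasing. By Lemmas 3 and 4, it suffices to show that the uniform distribution on $[0,20]$ has margin $1/160$.

For that distribution, $L(w)=10w^2$ and $v(x)=x-x^2/40$ on $[0,20]$. Solve

$$\dot z=20w+\tfrac12,\qquad\dot w=\Lambda(1-z/20)-1+w,$$

starting from $z=0.1$ and $w=0$. With $\nu=\sqrt{\Lambda-1/4}$ and coefficients shown to five decimals, the solution is

$$w+0.025=e^{t/2}(0.025\cos\nu t+0.48658\sin\nu t),\qquad\dot w=e^{t/2}(0.57407\cos\nu t+0.21444\sin\nu t).$$

Thus $\dot w>0$ for $0\le\nu t\le1.9$, and $w>1.005$ at $\nu t=1.9$. While $w\le1$, the inequality $\dot w>0$ forces $z<20$. The curve therefore defines a schedule.

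Along it, $F-w/2$ has derivative $\dot z\dot w-\dot w\dot z=0$, so it keeps its initial value, which exceeds $0.057$. For $w\le0.18$ we have $dz/dw\ge20w/0.762$, and so $z\ge0.1+13w^2$. This bound exceeds $1/2$ at $w=0.18$. Therefore

$$\delta(z)\le\int_0^1(0.4-13w^2)^+\,dw<0.047.$$

The margin is at least $0.01>1/160$. □

The order of the capacity in (b) is right as $p\to1$. By (5) and Example 2, $\Gamma(p,c)\le(1-1/e-\Omega(1/c))/p$. So reaching $1-1/e$ requires $c=\Omega(1/(1-p))$.

**Theorem 4.** *For every $p\in(0,1]$, $R(p)\le1-1/e$. Moreover, $D(p)=1-1/e$ if and only if $p\le p^*$.*

*Proof.* We use the triangular instance of Karp et al. [1990]. Arrange $g$ groups of $s$ nodes, all of capacity $c$, in a hidden random order. In round $t$, send $\lceil\mu\rceil$ arrivals with probability $p$ at the groups in positions $t,\dots,g$, and $0$ elsewhere.

Given the input through round $t$, these groups are in uniformly random order. So the expected average load in position $r$ is at most $\lceil\mu\rceil\sum_{t\le r}1/(g-t+1)$. Since $v(k)\le\min\{k,\lceil\mu\rceil\}$, as $g\to\infty$ we obtain

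$$\frac{\mathbb E\,\mathrm{ALG}}{psg\lceil\mu\rceil}\le\int_0^1\min\{1,-\ln(1-x)\}\,dx+o(1)=1-1/e+o(1).$$

Meanwhile $\mathrm{OPT}/(psg)\ge v(\mu)\ge\mu-\mathbb E|T-\mu|\ge\mu(1-c^{-1/2})$. Letting $c\to\infty$ proves the first claim.

If $p\le p^*$, then $p<1/5$ by Lemma 2. The definition of $p^*$ and Theorem 3(a) give $\Gamma(p,c)\ge1-1/e$ for all $c$. If $p>p^*$, then $D(p)\le\Gamma(p,1)<1-1/e$. □

## 5 RANDOMIZED ALGORITHM

Theorem 2 exploits exact knowledge of the loads. We now show that independent random choices already weaken this adversary when $p<1$.

Let $\Pi_x$ be a Poisson variable with mean $x$, and put $V(x)=\mathbb Ev(\Pi_x)$. Its derivative $V'(x)=\mathbb Ed_{\Pi_x}$ is nonincreasing. A *fractional $\lambda$-certificate* is a continuous nonincreasing function $u\ge0$ such that

$$v(l)-lu(x)+\int_0^xu\le\lambda V(x)\qquad\text{for all }x\ge0\text{ and integers }l\ge0.\tag{9}$$

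Every $\lambda$-certificate gives a fractional one, namely $u(x)=\mathbb Eu_{\Pi_x}$, because $\int_0^xu=\mathbb E\sigma_{\Pi_x}$.

---
**Algorithm 2** SPLIT

Fix a fractional $\lambda$-certificate $u^j$ for each node, and set $y_j=0$. When arrival $i$ comes, put $b_j=p_{ij}/\bar p_j$.

1. Choose $\xi\in[0,1]^n$ with $\sum_j\xi_j=s$ to maximize $\sum_j\bar p_j\int_{y_j}^{y_j+b_j\xi_j}u^j$. Add $b_j\xi_j$ to $y_j$.
2. Lay half-open intervals of lengths $\xi_j$ end to end on $[0,s)$. Draw a fresh uniform $\theta\in[0,1)$, and assign the nodes whose intervals meet $\theta+\mathbb Z$.
---

Step 2 is systematic sampling. It selects exactly $s$ distinct nodes, with marginal probabilities $\xi_j$.

**Lemma 5.** *SPLIT is $1/\lambda$-competitive.*

*Proof.* Consider arrival $i$ and the updated values $y_j$. By concavity, the maximum in Step 1 is at least $\sum_jp_{ij}\xi_ju^j(y_j)$. By first-order optimality, this is at least the sum of $p_{ij}u^j(y_j)$ over the $s$ nodes of an optimal assignment. Prices only decrease, so at the end

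$$\sum_j\bar p_j\int_0^{y_j}u^j\ge\sum_j\bar p_j\,\mathbb E[N_j^*]\,u^j(y_j).$$

Applying (9) with $l=N_j^*$ gives $\mathrm{OPT}\le\lambda\sum_j\bar p_jV_j(y_j)$.

The fractions do not depend on the random draws. So $N_j$ is a sum of independent Bernoulli variables with total mean $y_j$. A concave function $f$ on the nonnegative integers satisfies $f(k)\le f(0)+k(f(1)-f(0))$. Hence replacing one Bernoulli summand by a Poisson variable of the same mean cannot increase $\mathbb Ev_j$. Replacing them all gives $\mathbb Ev_j(N_j)\ge V_j(y_j)$. □

**Theorem 5.** *For $p^*<p<1$, we have $R(p)>D(p)$.*

*Proof.* We first show that every type $(p,c)$ with $p<1$ has a fractional certificate with parameter strictly below $\lambda=1/\Gamma(p,c)$.

Let $a_k$ solve (3), and put $\bar a(x)=\mathbb Ea_{\Pi_x}$. For $x>0$, we claim that

$$\bar a'=\lambda V'-\mathbb Eh(a_{\Pi_x})<\lambda V'-h(\bar a).\tag{10}$$

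Only the strictness of Jensen's inequality needs proof. Since $\sum_kh(a_k)\le\lambda\mu$, we have $\lim a_k\ge\mu$. Equality would thus make $h$ affine on $[0,\mu]$. It would coincide there with a line $(v(l)-a)/l$ that attains $h(\mu/2)$. Then $h(\mu)=0$ would give $v(l)=\mu$, which is impossible because $T$ is unbounded.

For $\varepsilon\ge0$, let $A_\varepsilon$ solve

$$A'_\varepsilon=(\lambda-\varepsilon)V'-h(A_\varepsilon),\qquad A_\varepsilon(0)=0.$$

As $h$ is Lipschitz, the solution exists globally and is continuous in $\varepsilon$. The comparison principle and (10) give $A_0\ge\bar a$. It follows that $(A_0-\bar a)'>0$ for $x>0$. So we can fix $\varepsilon\in(0,\lambda)$ with $A_\varepsilon(1)\ge\bar a(1)+\varepsilon\mu$.

The function $G=\bar a+\varepsilon(\mu-V)$ satisfies $G\ge\bar a\ge0$, and therefore $G'\le(\lambda-\varepsilon)V'-h(G)$. By comparison, $A_\varepsilon\ge G\ge0$ on $[1,\infty)$.

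If $A'_\varepsilon$ were ever negative, it would never increase afterwards, and $A_\varepsilon$ would tend to $-\infty$. Thus $A_\varepsilon$ is nondecreasing. Since $A_\varepsilon=(\lambda-\varepsilon)V-\int_0^xh(A_\varepsilon)$, the function $u=h(A_\varepsilon)$ is a fractional $(\lambda-\varepsilon)$-certificate.

Now let $p^*<p<1$. By Theorem 4 and Example 2, some $c_0$ has $\Gamma(1,c_0)>D(p)$. For $c\ge c_0$ we have $\Gamma(p,c)\ge\Gamma(1,c_0)$. Each of the finitely many smaller capacities admits the strict improvement just proved. So all capacities have fractional certificates with one common parameter below $1/D(p)$, and Lemma 5 applies. □

Finally, the improvement is large enough to keep the optimal ratio at $1-1/e$ beyond the threshold.

**Theorem 6.** *For $p\le1/5$, SPLIT attains the ratio $1-1/e$ with arbitrary capacities. Hence $R(p)=1-1/e$.*

*Proof.* Use the bound $\bar p_j=1/5$ for all nodes. Theorem 3(a) supplies certificates for $c\ge2$. For $c=1$ and $\kappa=1.12>5\ln(5/4)$,

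$$v(l)\le5(1-e^{-\kappa l/5}),\qquad V(x)=5(1-e^{-x/5}).$$

For $t\ge0$, put $f(t)=\kappa-0.65/(t+1.2)$ and $\lambda=1+f(0)<1.58<\Lambda$. Define $x(t)$ and $u$ by

$$\lambda e^{-x/5}=e^{-t}(1+t+f),\qquad u(x(t))=\kappa e^{-t}.$$

Then $x(0)=0$ and $x'/5=(t+f-f')/(1+t+f)$. Since $f-f'>0.12$, the function $x$ increases from $0$ to $\infty$.

We claim that $\kappa x'/5\le f-f'$. This is equivalent to $(f-f')(1+t+f-\kappa)-\kappa t\ge0$. With $Y=t+1.2$, the left side times $Y^3$ equals

$$0.47Y^3-1.248Y^2+0.5525Y+0.4225>(Y-1.52)^2(0.47Y+0.1808)\ge0,$$

as a comparison of coefficients shows.

Multiplying the claim by $e^{-t}$ and integrating gives $\frac15\int_0^xu\le f(0)-e^{-t}f$. Maximizing over real $l$ gives $\frac15(v(l)-lu(x))\le1-(1+t)e^{-t}$. The two bounds add up to $\lambda(1-e^{-x/5})=\lambda V(x)/5$, which is (9). Lemma 5 and Theorem 4 finish the proof. □

## 6 CONCLUSION

We determined the optimal deterministic ratio of failure-aware assignment for every probability bound $p$ and every capacity. For $p<1$, randomness improves the worst-case ratio over capacities exactly when $p>p^*$. The threshold concerns this worst case: for a fixed capacity and $p<1$, the proof of Theorem 5 shows that randomness always helps. The optimal randomized ratio is $1-1/e$ for $p\le1/5$. We have not determined it for larger $p$, and our strict improvement does not cover $p=1$.
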